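# Learning in Combinatorial Optimization: Sharp Regret Bounds That Do Not Grow with the Ground Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent repeatedly implements solutions of a combinatorial problem and observes the costs of the elements it uses. The costs are independent, with unknown distributions and known ranges. Modaresi, Sauré and Vielma observed that a few elements often suffice to certify the optimal solution. Their regret bound nevertheless grows with the whole ground set, as do those of later asymptotically optimal policies. We remove this dependence. For a single policy, we bound the regret at every horizon by a logarithmic term with a sharp coefficient, plus a sublogarithmic remainder. The remainder is polynomial in the size of a certificate, its inverse margin and the size of a solution, and depends on nothing else in the instance. The coefficient is exactly the Graves–Lai constant when the certificate also proves that no cheaper way of exploring exists. For other certificates we give a larger coefficient and show that it cannot be reduced in general. The policy is asymptotically optimal for every vector of cost distributions, including those with several optimal solutions.

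## 1 Introduction

**Motivation.** Suppose that every rival to the shortest path in a large network crosses the same slow bridge. Observing the bridge is then enough to dismiss all of them, and the rest of the network should not affect the cost of learning.

Modaresi, Sauré and Vielma (2014), henceforth MSV, built a policy on this principle. It explores a cheapest cover of a *critical set* of elements, found by solving an Optimality Cover Problem (OCP). Their Theorem 4.3 bounds the regret after $N$ instances by

$$z_{OCP}(\ln N)^{1+\varepsilon}+O(1)\ \le\ \Delta_{\max}\,G\,(\ln N)^{1+\varepsilon}+O(1).\tag{1}$$

Here $z_{OCP}$ is the expected regret of the cover on which the policy settles, $G$ bounds the size of that cover, and $\Delta_{\max}$ is the largest optimality gap.

The ground set $A$ has not left (1). The $O(1)$ term grows with $|A|$, and the variant of the policy with order $\ln N$ regret has a factor $|A|^2$ in its leading term. Later policies attain the optimal coefficient of $\ln N$, but their lower-order terms also grow with $|A|$. A term of order $|A|$ becomes negligible against $\ln N$ only after exponentially many instances. These results therefore say little when the critical set is small and the network is large.

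**Main objectives and assumptions.** We seek the optimal leading term together with a remainder that depends only on the elements that matter. We keep the model of MSV: costs are independent across elements and instances, their ranges are known, and the cost of each selected element is observed. We need no densities, no parametric family and no uniqueness of the optimal solution.

**Main contributions.** Let $s$ be the largest size of a solution. Let $L$ be the smallest coefficient of $\ln N$ in the regret of a consistent policy, and $M$ the corresponding coefficient for the number of suboptimal decisions. A *certificate* is a set $C$ of elements whose means prove optimality with some margin $\gamma$.

i) **We remove the ground set from the regret bound.** For every certificate, our policy has regret at most
$$\Delta_{\max}M\ln N+\operatorname{poly}(s,|C|,1/\gamma)\,(\ln N)^{39/40}.$$
The policy is not told $C$, $\gamma$ or $N$.

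ii) **We attain the exact constant with the same remainder.** If $C$ also certifies the cheapest way to explore, then $\Delta_{\max}M$ is replaced by $L$. The set $A$ always does, so the policy is asymptotically optimal at every instance.

iii) **We show that the distinction is necessary.** On a family of shortest path problems with certificates of size two, no policy with polynomial finite-time guarantees can improve on $\Delta_{\max}M$ uniformly in $|A|$, although $L$ is five times smaller.

The main difficulty is to find a near-optimal exploration plan while leaving most elements unobserved. We do so with a regularized cutting-plane method that observes an element only when a cut or a candidate plan involves it. The number of cuts does not depend on the dimension.

**The remainder of the paper.** Section 2 discusses earlier work, and Section 3 gives the model and the known lower bound. Section 4 presents the policy, its guarantee and a matching limit. Section 5 concludes. Proofs are in Appendices A and B.

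## 2 Literature Review

**Classical and structured bandits.** Lai and Robbins (1985) identified the optimal logarithmic regret for unrelated arms, and Honda and Takemura (2010) attained it for arbitrary bounded distributions. Graves and Lai (1997) extended the theory to structured models.

Policies attaining the Graves–Lai constant, under various assumptions, appear in Combes et al. (2017), Degenne et al. (2020), Van Parys and Golrezaei (2020), and Dong and Ma (2022). Kirschner et al. (2021) and Wagenmaker and Foster (2023) give explicit lower-order terms, which grow with the dimension of the model. In our setting that dimension is at least $|A|$.

Closest to our aim is Jun and Zhang (2020), who replace the number of arms by an effective number. They treat finite hypothesis classes and attain the leading term up to a constant factor.

**Combinatorial bandits.** The bounds of Kveton et al. (2015), Combes et al. (2015), Degenne and Perchet (2016), and Perrault et al. (2020) sum a contribution over the ground set. Cuvelier et al. (2021) study the computation of the Graves–Lai program for Gaussian rewards.

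Critical sets are due to MSV. The journal version of their paper (Modaresi et al. 2020) organizes exploration around a lower bound problem and studies its asymptotic attainment. Theorem numbers here refer to the 2014 manuscript. We know of no earlier bound for this problem that has a sharp leading coefficient and a remainder free of $|A|$.

**Techniques used here.** Our index is a nonparametric form of the ESCB index of Combes et al. (2015), with a hinge as in Komiyama et al. (2015). Its validity follows from the mixture bound of Cover and Ordentlich (1996), used as in Agrawal et al. (2021). The discovery phase is a noisy version of Algorithm 2 of MSV. The dimension-free count of cutting planes is an argument from the training of support vector machines (Tsochantaridis et al. 2005).

## 3 Combinatorial Formulation and Known Results

### 3.1 Problem formulation

**Model primitives.** Let $\mathcal S$ be a family of nonempty subsets of a finite set $A$. Each solution has at most $s$ elements, and each element lies in some solution. The cost of $a$ has an unknown law $F_a$ on a known interval $[l_a,u_a]$, with mean $\mu_a$. After rescaling, all these intervals lie in one interval of length one that contains zero. At each instance the agent implements some $S\in\mathcal S$, and pays and observes the costs of its elements. We write $v(S)=\sum_{a\in S}v_a$ for any vector $v$.

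**Regret.** Let $z^*=\min_S\mu(S)$ and $\Delta_S=\mu(S)-z^*$, so that $\Delta_{\max}\le s$. Let $A^*$ be the union of the optimal solutions. The regret $R(F,N)$ is the expected sum of the gaps of the first $N$ solutions implemented. A policy is *consistent* if $R(F,N)=o(N^\alpha)$ for every $F$ and every $\alpha>0$.

### 3.2 Known results on achievable performance

For a law $P$ on $[l_a,u_a]$ and $m>l_a$, define

$$K(P,m)=\inf\{\mathrm{KL}(P\|Q): Q\text{ is a law on }[l_a,u_a]\text{ with mean at most }m\}.$$

An *alternative* is a solution $T$ together with numbers $m_a>l_a$, for $a\in T\setminus A^*$, such that

$$\mu(T\cap A^*)+m(T\setminus A^*)<z^*.$$

A *plan* is a vector $y\in\mathbb R_+^{\mathcal S}$. Its mass is $|y|=\sum_Sy_S$, its cost is $\Delta(y)=\sum_S\Delta_Sy_S$, and it observes $a$ at rate $x_a(y)=\sum_{S\ni a}y_S$. It is *feasible* if

$$\sum_{a\in T\setminus A^*}x_a(y)K(F_a,m_a)\ge1\qquad\text{for every alternative }(T,m).\tag{2}$$

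Set

$$L=\min\{\Delta(y):y\text{ feasible}\},\qquad M=\min\{|y|:y\text{ feasible}\}.$$

The following is the Graves–Lai bound for this model.

**Proposition 3.1.** *A consistent policy has regret at least $(L-o(1))\ln N$. It makes at least $(M-o(1))\ln N$ suboptimal decisions in expectation.*

## 4 Exploration Through Certificates

### 4.1 What and how to certify?

For $C\subseteq A$, let $\mu^C$ equal $\mu$ on $C$ and $l$ elsewhere. Put $\Delta^C_S=\mu^C(S)-z^*$ and $\Delta^C(y)=\sum_S\Delta_S^Cy_S$.

**Definition 4.1.** *A set $C\supseteq A^*$ is a* certificate with margin $\gamma\in(0,1]$ *if $\Delta^C_S\ge\gamma$ for every suboptimal $S$. It is* complete *if, in addition, every feasible plan satisfies*

$$\Delta^C(y)\ \ge\ L+\gamma\sum_{S\not\subseteq C}y_S.\tag{3}$$

A certificate is a sufficient set in the sense of MSV, with an explicit margin. Their proof also uses a positive margin. Completeness concerns how to explore: solutions that leave $C$ are a strictly worse way of collecting information, even if all their outside elements are as cheap as possible.

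The set $A$ is a complete certificate for any $\gamma\le1$ that is at most the smallest positive gap.

**Example 4.2.** A path consists either of a direct arc $e$, or of a bridge $g$ followed by one of $p\ge2$ parallel exits $h_1,\dots,h_p$. All ranges are $[0,1]$. The cost of $e$ is $1/2$, and that of $g$ is Bernoulli with mean $3/4$. Under the law $F^j$, exit $h_j$ costs $0$ and the other exits cost $1$.

Write $\mathrm{kl}$ for the Bernoulli divergence and $\kappa=\mathrm{kl}(3/4,1/2)$. Condition (2) reduces to $x_g(y)\ge1/\kappa$. Hence

$$M=\frac1\kappa,\qquad L=\frac1{4\kappa},\qquad \Delta_{\max}M=5L.$$

For every $p$, the set $\{e,g\}$ is a certificate with margin $1/4$. If the expensive exits instead have known range $[1/4,1]$, then $\{e,g,h_j\}$ is a complete certificate with margin $1/4$.

### 4.2 An improved adaptive policy

At any moment, let $n_a$ be the number of observations of $a$. Let $\hat F_a$ be their empirical law and $\hat\mu_a$ their mean. The policy runs in cycles $i=1,2,\dots$, with parameters

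$$\epsilon_i=e^{-i^4},\quad r_i(n)=\sqrt{\frac{i+\ln n}{n}},\quad \beta_i=i^{40}+i+s,\quad \tau_i=(i+1)^{40}-i^{40}.$$

Cycle $i$ has four phases. Free choices are made by fixed measurable rules.

**Phase 1 (exploitation).** For $\lceil e^{i^{40}}\rceil$ instances, implement a solution that minimizes

$$U(S)=\inf\Big\{m(S):\ m_a>l_a,\ \sum_{a\in S}\big(n_aK(\hat F_a,m_a)-\ln(1+n_a)\big)^+\le\beta_i\Big\}.\tag{4}$$

Terms with $n_a=0$ are zero. Let $\bar z_i$ be the average cost paid in this phase.

The next two phases maintain a set $E$ of elements, each with a recorded law $P_a$. Let $\nu_a$ be the mean of $P_a$ for $a\in E$, and let $\nu_a=l_a$ otherwise. To *measure* a solution $S$ is to implement it until each of its elements has at least $i^{18}$ observations, and then to add the elements of $S\setminus E$ to $E$, recording their empirical laws.

**Phase 2 (discovery).** This phase builds an estimate $O$ of $A^*$. Initialize $E$ to the set $O$ of the previous cycle (empty if $i=1$), and record the current empirical laws of its elements. Reset $O=\emptyset$. Repeat the following at most $i$ times.

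1. Select $S\not\subseteq O$ with $\nu(S)\le\bar z_i+1/i$, and measure it. If there is no such $S$, end the phase.
2. Keep implementing $S$ until all its elements have at least $\epsilon_i^{-3}$ observations, or until
$$\sum_{a\in S}\max\{l_a,\hat\mu_a-r_i(n_a)\}>\bar z_i+\epsilon_i.\tag{5}$$
3. If (5) does not hold, add the elements of $S$ to $O$ and refresh their records.

Let $\mathcal E$ be the set of solutions selected.

**Phase 3 (planning).** A *challenge* is a solution $T$ together with numbers $m_a\ge l_a+\epsilon_i$, for $a\in T\setminus O$, such that

$$\nu(T\cap O)+m(T\setminus O)\le\bar z_i-3\epsilon_i.$$

Given prices $w_S$ and a list of cuts, the *master problem* is

$$\begin{aligned}\min_{x,y\ge0}\quad&\sum_Sw_Sy_S+i^{-4}\|x\|_2^2\\ \text{s.t.}\quad&x_a\le x_a(y)\ \ (a\in A),\qquad |y|\le i,\qquad x\text{ satisfies the cuts}.\end{aligned}\tag{6}$$

An optimal $x$ vanishes on elements that appear in no cut. For this $x$ we take a basic optimal $y$, which has at most $|\operatorname{supp}x|+1$ nonzero entries.

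A *run* starts with no cuts and repeats the following steps.

1. Solve (6).
2. If some challenge has $\sum_{a\in(T\setminus O)\cap E}x_aK(P_a,m_a)<1+4/i$, measure its solution $T$ and add the cut
$$\sum_{a\in T\setminus O}x_aK(P_a,m_a)\ge1+5/i.$$
3. Otherwise, measure every solution in the support of $y$ and list $y$ as a *candidate*.

The run ends after $i$ candidates, after $i^{16}$ cuts, or when (6) is infeasible. Perform two runs. The first has $w_S=1$. The second has $w_S=(\nu(S)-\bar z_i)^+$, updated as $E$ grows.

Take a candidate that minimizes $\sum_S(\nu(S)-\bar z_i)y_S$, and add $1/i$ to the weight of each solution in $\mathcal E$. Call the result $y^i$. If there is no candidate, set $y^i=0$.

**Phase 4 (exploration).** Implement each solution $S$ exactly $\lceil\tau_iy^i_S\rceil$ times.

**Theorem 4.3.** *There is an absolute constant $c$ with the following property. Consider any problem, any cost distributions, and any certificate $C$ with margin $\gamma$. Put $\Psi=(2s|C|/\gamma)^c$. For every $N\ge3$, the policy above satisfies:*

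*(i) $R(F,N)\le\Delta_{\max}M\ln N+\Psi\,(\ln N)^{39/40}$;*

*(ii) $R(F,N)\le L\ln N+\Psi\,(\ln N)^{39/40}$, if $C$ is complete;*

*(iii) $R(F,N)\le\Psi$, if $C=A^*$.*

*In particular, $\lim_{N\to\infty}R(F,N)/\ln N=L$ for every $F$.*

**Remark 4.4.** If Phase 3 performs only its first run, the same proof bounds the expected number of suboptimal decisions by $M\ln N+\Psi(\ln N)^{39/40}$. For that criterion, every certificate gives the exact constant.

### 4.3 Performance bound comparisons

Parts (ii) and (i) correspond to the two sides of (1). The next lemma relates their coefficients to covers.

**Lemma 4.5.** *Let $\mathcal Q\subseteq\mathcal S$ cover a certificate with margin $\gamma$. Then*

$$M\le\frac{s}{2\gamma^2}|\mathcal Q|,\qquad L\le\frac{s}{2\gamma^2}\sum_{S\in\mathcal Q}\Delta_S.$$

The order $\ln N$ bound of MSV multiplies the regret of a cover by $s^2|A|^2$ over a squared margin. Part (iii) recovers their bounded regret when the optimal solutions certify themselves, now with a constant free of $|A|$.

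In Example 4.2, a bound that charges every element grows at least linearly in $p$. Theorem 4.3 gives $5L\ln N+O((\ln N)^{39/40})$ uniformly in $p$. In the second version of the example it gives $L\ln N+O((\ln N)^{39/40})$, again uniformly.

### 4.4 A limit on achievable performance

The coefficient in part (ii) is optimal by Proposition 3.1. It is natural to ask whether completeness can be dropped. It cannot, because the cheapest way to observe a critical element may be hidden among many solutions that look alike.

Call a policy *polynomially consistent* if, for some constant $c_1$,

$$R(F,N)\le(2|A|\ln N/\gamma)^{c_1}$$

whenever $N\ge3$ and all positive gaps are at least $\gamma\in(0,1]$. Our policy has this property, by Theorem 4.3 and Lemma 4.5 with $C=A$.

**Proposition 4.6.** *In the first version of Example 4.2, let $p=\lceil\ln^2N\rceil$. Every polynomially consistent policy satisfies*

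$$\max_{j\le p}R(F^j,N)\ge(\Delta_{\max}M-o(1))\ln N.$$

All these instances have $s=|C|=2$ and $\gamma=1/4$. On them, the coefficient in part (i) is therefore the best one compatible with a sublogarithmic remainder free of $|A|$.

## 5 Final Remarks and Extensions

Theorem 4.3 shows that the cost of learning can be bounded through a certificate at every horizon, with no loss in the leading constant when the certificate is complete.

The result is statistical. The index (4), the search for challenges and the master problem range over $\mathcal S$, and we do not claim that they can be computed in polynomial time. Unlike the policy of MSV, ours also optimizes at every exploitation instance. The exponents were chosen for a simple proof, and $c$ is large. We leave open the best order of a remainder that is free of $|A|$.

## A Omitted Proofs

We use the elementary inequality $\mathrm{kl}(v,v')\ge v\ln(1/v')-\ln2$.

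### A.1 Appendix for Section 3

**Proof of Proposition 3.1.** We follow Garivier et al. (2019). Fix an alternative $(T,m)$ and $\eta>0$. Obtain $F'$ from $F$ by replacing $F_a$, for each $a\in T\setminus A^*$, with a law of mean at most $m_a$ and divergence at most $K(F_a,m_a)+\eta$. Every solution that is optimal for $F$ is suboptimal for $F'$.

Let $B$ be the event that such solutions are used in at least half of the first $N$ instances. Consistency gives $\mathbb P_F(B)\to1$ and $\mathbb P_{F'}(B)\le N^{-1+o(1)}$. By the chain rule and data processing, the counts after $N$ instances satisfy

$$\sum_{a\in T\setminus A^*}\mathbb E_F[n_a]\,(K(F_a,m_a)+\eta)\ge\mathrm{kl}(\mathbb P_F(B),\mathbb P_{F'}(B))\ge(1-o(1))\ln N.$$

Divide the expected numbers of plays of the suboptimal solutions by $\ln N$. Since $\eta$ is arbitrary, every finite limit point of this vector satisfies (2). If either lower limit in the proposition is finite, the vector is bounded along a subsequence attaining it. Both claims follow. □

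### A.2 Appendix for Section 4

**Proof of Lemma 4.5.** In an alternative $(T,m)$ the solution $T$ is suboptimal. Therefore

$$\sum_{a\in(T\cap C)\setminus A^*}(\mu_a-m_a)>\gamma.$$

Pinsker's inequality gives $K(F_a,m_a)\ge2((\mu_a-m_a)^+)^2$. By Cauchy–Schwarz, these divergences sum to at least $2\gamma^2/s$. The plan with weight $s/(2\gamma^2)$ on each member of $\mathcal Q$ is thus feasible. □

**Proof of Proposition 4.6.** Fix $\eta\in(0,1/4)$. Put $\kappa'=\mathrm{kl}(3/4,1/2-\eta)$ and $t=\lfloor(1-\eta)\ln N/\kappa'\rfloor$. Let $B$ be the event that the bridge is used at most $t$ times in $N$ instances. This event is determined by the first $t$ bridge costs and the policy's own randomness.

Obtain $F'$ from $F^j$ by lowering the mean of the bridge to $1/2-\eta$. The direct arc then has gap $\eta$, so polynomial consistency gives $\mathbb P_{F'}(B)\le N^{-1+o(1)}$. Let $Z$ be the log-likelihood ratio of the first $t$ bridge costs. Under $F^j$ it has mean $t\kappa'$ and variance $O(\ln N)$. Hence, uniformly in $j$,

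$$\mathbb P_{F^j}(B)\le\mathbb P_{F^j}\big(Z>(1-\eta/2)\ln N\big)+N^{1-\eta/2}\,\mathbb P_{F'}(B)\to0.$$

Now couple $F^j$ with the law in which every exit costs $1$. The two trajectories agree until $h_j$ is selected. The probability that $h_j$ is used in one of the first $t$ bridge crossings, averaged over $j$, is therefore at most $t/p\to0$.

So for some $j$, with probability $1-o(1)$, the policy makes $t$ decisions of gap $5/4$. Letting $\eta\to0$ gives the coefficient $5/(4\kappa)$. □

## B Auxiliary Results and Proof of Theorem 4.3

Fix a certificate $C$ with margin $\gamma$, put $k=|C|$, and fix an optimal solution $S^*$. We write $X\lesssim Y$ if $X\le(2sk/\gamma)^{c}\,Y$ for an absolute constant $c$.

We realize the observations of each element as an i.i.d. sequence, with independent sequences for different elements. Let $\hat F_{a,n}$ be the empirical law of the first $n$ terms for $a$. Let $d$ be the supremum distance between distribution functions. It bounds the difference of means, since ranges have length at most one.

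### B.1 Auxiliary results

We use the dual formula of Honda and Takemura (2010). For a law $P$ on $[l,u]$ and $m>l$,

$$K(P,m)=\max_{0\le\theta\le1}\ \mathbb E_{b\sim P}\ln\Big(1-\theta+\theta\,\frac{b-l}{m-l}\Big).\tag{B-1}$$

**Lemma B.1.** *Let $P$ have mean $\bar m$, and let $m>l$. Then $K(P,\cdot)$ is nonincreasing, and:*

*(a) $K(P,m)\ge2((\bar m-m)^+)^2$ and $K(P,m)\ge(\bar m-l)\ln\frac1{m-l}-\ln2$.*

*(b) $K(P,l+(1-\theta)(m-l))\le K(P,m)+2\theta$ for $0\le\theta\le1/2$.*

*(c) If $m\ge l+\epsilon_i$, then $K(P,m)\le i^4$. If also $i\ge2$ and $d(P,P')\le i^{-8}$, then $|K(P,m)-K(P',m)|\le2i^{-4}$.*

*Proof.* Monotonicity is immediate. In (a), the first bound is Pinsker's inequality. The second follows by data processing, mapping $b$ to a Bernoulli variable with mean $b-l$.

For (b), replace a law $Q$ in the definition of $K$ by $(1-\theta)Q+\theta\delta_l$. The divergence rises by at most $-\ln(1-\theta)\le2\theta$.

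For the first claim in (c), take $Q=\epsilon_iP+(1-\epsilon_i)\delta_l$. For the second, let $\theta$ attain (B-1) for $P$, put $\eta=i^{-8}$, and let $\phi$ be the integrand of (B-1) at $(1-\eta)\theta$. Then $\mathbb E_P\phi\ge K(P,m)+\ln(1-\eta)$. The function $\phi$ is nondecreasing, with values in $[\ln\eta,i^4]$. Integration by parts gives

$$K(P',m)\ge\mathbb E_{P'}\phi\ge K(P,m)-\eta\,(2+8\ln i+i^4)\ge K(P,m)-2i^{-4}.$$

Exchange $P$ and $P'$ to finish. □

By (a), every vector $m$ admitted in (4) satisfies

$$m_a\ge\hat\mu_a-\sqrt{\frac{\beta_i+\ln(1+n_a)}{2n_a}}\qquad\text{whenever }n_a\ge1.\tag{B-2}$$

**Lemma B.2.** *The probability that $U(S^*)>z^*$ at some instance of Phase 1 of cycle $i$ is at most $e^{-i^{40}-i}$.*

*Proof.* If $\mu_a=l_a$, the term of $a$ in (4) vanishes for all $m_a>l_a$, so we may let $m_a\downarrow\mu_a$. For every other $a\in S^*$, with observations $b_{a,1},b_{a,2},\dots$, define

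$$W_a=\int_0^1\prod_{t\le n_a}\Big(1-\theta+\theta\,\frac{b_{a,t}-l_a}{\mu_a-l_a}\Big)\,d\theta.$$

The integrand is a nonnegative combination of the functions $\binom{n_a}{j}\theta^j(1-\theta)^{n_a-j}$. Each is at most one and has integral $1/(n_a+1)$. By (B-1),

$$W_a\ge e^{n_aK(\hat F_a,\mu_a)}/(n_a+1).$$

The sum in (4) at $m=\mu$ is therefore at most $\ln\prod_a(1+W_a)$. By independence, this product is a nonnegative martingale over the instances, with initial value at most $2^s$. Ville's inequality bounds the probability that it ever exceeds $e^{\beta_i}$ by $2^se^{-\beta_i}$. □

Call an instance *exceptional* if one of the following holds.

- (E1) The solution implemented contains some $a\in C$ with $n_a\ge1$ and $\hat\mu_a<\mu_a-\gamma/(4s)$.
- (E2) It belongs to a Phase 1, and $U(S^*)>z^*$.
- (E3) It belongs to Phase 2 of a cycle $i$ with $|\bar z_i-z^*|>\epsilon_i$.

A *mistake* is a suboptimal decision at an instance that is not exceptional.

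**Lemma B.3.** *The number of mistakes in cycle $i$ is surely $\lesssim i^{40}$, and the number in its Phases 2 and 3 is $\lesssim i^{35}$. The expected number of exceptional instances over the infinite horizon is $\lesssim1$. Moreover,*

$$\mathbb P(|\bar z_i-z^*|>\epsilon_i)\lesssim e^{-4i^4}.\tag{B-3}$$

*Proof.* **Step 1 (mistakes).** A mistake $S$ in Phase 1 has $U(S)\le z^*$. Suppose every $a\in S\cap C$ had $n_a\ge1$ and the square root in (B-2) were at most $\gamma/(4s)$. Then $U(S)\ge\mu^C(S)-\gamma/2>z^*$, a contradiction. So some $a\in S\cap C$ has $n_a\lesssim i^{40}$. The mistake increases this count, so there are $\lesssim i^{40}$ mistakes in the phase.

Phases 2 and 3 measure at most $i+2\big(i^{16}+i(si^{16}+1)\big)$ solutions. Each measurement takes at most $i^{18}$ instances, for a total $\lesssim i^{35}$.

Next consider the further plays in Phase 2. If $\epsilon_i>\gamma/6$, there are at most $i\lceil\epsilon_i^{-3}\rceil\lesssim i$ of them. Otherwise, at a mistake we have $\bar z_i+\epsilon_i\le z^*+\gamma/3$. Since (5) fails, some $a\in S\cap C$ has $r_i(n_a)>\gamma/(4s)$, and hence $n_a\lesssim i$. This again allows $\lesssim i$ mistakes.

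Finally, $y^i$ has mass at most $i+1$ and at most $si^{16}+1+i$ nonzero entries. Phase 4 therefore has length $\lesssim i^{40}$.

**Step 2 (exceptional instances).** Each pair $(a,n_a)$ causes (E1) at most once. By Hoeffding's inequality, the expected number of such instances is at most $k\sum_{n\ge1}e^{-n\gamma^2/(8s^2)}\lesssim1$. By Lemma B.2, (E2) contributes at most $\sum_i2e^{-i}$.

The expected regret in Phase 1 of cycle $i$ is thus $\lesssim i^{40}$. The difference $\bar z_i-z^*$ is the average gap in that phase plus an average of martingale differences bounded by $s$. Consequently

$$\mathbb E|\bar z_i-z^*|\lesssim i^{40}e^{-i^{40}}+e^{-i^{40}/2},$$

and Markov's inequality gives (B-3). Phase 2 has length at most $i(i^{18}+\lceil e^{3i^4}\rceil)$, so (E3) also contributes $\lesssim1$. □

Let $\mathcal G_i$ be the event that $|\bar z_i-z^*|\le\epsilon_i$ and that every element observed by the end of cycle $i$ satisfies

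$$d(\hat F_{a,n},F_a)\le r_i(n)\qquad\text{for all }n\ge1.\tag{B-4}$$

The next lemma avoids a union bound over $A$.

**Lemma B.4.** $\mathbb P(\mathcal G_i^c)\lesssim i^{41}e^{-2i}$.

*Proof.* The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) states that $\mathbb P(d(\hat F_{a,n},F_a)>t)\le2e^{-2nt^2}$. So (B-4) fails for a fixed $a$ with probability at most $4e^{-2i}$.

Up to and including the first selection of $a$, the decisions do not depend on the sequence of $a$. The event that $a$ is observed by the end of cycle $i$ is therefore independent of that sequence. Summing over $a$, the probability that an observed element violates (B-4) is at most $4e^{-2i}$ times the expected number of observed elements.

An observed element lies in $A^*\subseteq C$ or in a suboptimal solution that was implemented. By Lemma B.3 their expected number is $\lesssim i^{41}$. Adding (B-3) completes the proof. □

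### B.2 Analysis of the plan

Lemma 4.5 gives $M\le sk/\gamma^2$ and $L\le s^2k/\gamma^2$. Weight on optimal solutions does not affect (2), and positive gaps are at least $\gamma$. So $L$ is attained by a plan of mass at most $s^2k/\gamma^3$.

Set $i_0=\lceil c_0s^2k/\gamma^3\rceil$, where $c_0$ is a sufficiently large absolute constant. For $i\ge i_0$, the numbers $s$, $k$, $1/\gamma$, $L$, $M$ and this mass are all at most $i/c_0$. The numerical inequalities below use only this fact.

**Lemma B.5.** *Let $i\ge i_0$ and suppose $\mathcal G_i$ holds. Phase 2 selects at most $2k$ solutions, and selects a suboptimal $S$ only if $S\cap C\not\subseteq E$. At its end, $O=A^*$, and*

$$\mu^{E}(T)\ge z^*+\frac1{2i}\qquad\text{for every suboptimal }T.\tag{B-5}$$

*Proof.* Each record uses at least $i^{18}$ observations. This includes the initial records, since $\epsilon_{i-1}^{-3}\ge i^{18}$. Records on $O$ use at least $\epsilon_i^{-3}$ observations. Throughout Phases 2 and 3 we therefore have

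$$d(P_a,F_a)\le i^{-8}\ \ (a\in E),\qquad|\nu_a-\mu_a|\le\epsilon_i/s\ \ (a\in O),\tag{B-6}$$

and so, for every $S$,

$$\big|(\nu(S)-\bar z_i)-(\mu^E(S)-z^*)\big|\le i^{-6}.\tag{B-7}$$

For an optimal solution, the left side of (5) never exceeds $z^*$, so its elements enter $O$ when it is selected. For a measured suboptimal solution, that side is at least $z^*+\gamma-2si^{-8}$, so (5) holds at once. Thus $O\subseteq A^*$.

If a suboptimal $S$ has $S\cap C\subseteq E$, then $\mu^E(S)\ge\mu^C(S)\ge z^*+\gamma$. By (B-7) it is not selected. Each selection thus adds an element of $C$ to $E$ or to $O$. There are at most $2k<i$ selections, and the phase ends because no solution is eligible.

By (B-7), every optimal solution has $\nu(S)\le\bar z_i+1/i$, so it must lie in $O$. This proves $O=A^*$. For $T\not\subseteq O$, ineligibility and (B-7) give (B-5). For a suboptimal $T\subseteq O$, we have $\mu^E(T)=\mu(T)\ge z^*+\gamma$. □

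For a candidate $y$, let $y^+$ be $y$ with $1/i$ added on each solution in $\mathcal E$. The next lemma shows that $y^+$ is feasible with room to spare.

**Lemma B.6.** *Let $i>i_0$ and suppose $\mathcal G_{i-1}\cap\mathcal G_i$ holds. Let $T$ be suboptimal, put $J=T\setminus A^*$, and let $m_a>l_a$, for $a\in J$, satisfy*

$$\mu(T\cap A^*)+m(J)\le z^*+2s\epsilon_i.$$

*Then every candidate $y$ satisfies $\sum_{a\in J}x_a(y^+)K(F_a,m_a)\ge1+2/i$.*

*Proof.* Write $\epsilon=\epsilon_i$.

**Case 1: $m(J)-l(J)\ge\sqrt\epsilon$.** Put $\theta=8s\sqrt\epsilon$ and

$$m'_a=l_a+(1-\theta)(m_a-l_a)+\epsilon.$$

Then $m'(J)\le m(J)-7s\epsilon$. By (B-6),

$$\nu(T\cap O)+m'(J)\le\bar z_i+2\epsilon-5s\epsilon\le\bar z_i-3\epsilon,$$

so $(T,m')$ is a challenge. Let $x\le x(y)$ be the master vector that accompanied $y$. Since $y$ was listed as a candidate,

$$\sum_{a\in J\cap\operatorname{supp}x}x_aK(P_a,m'_a)\ge1+4/i.$$

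Lemma B.1(b) and (c) give $K(P_a,m'_a)\le K(F_a,m_a)+2\theta+2i^{-4}$ for these elements. Since $x(J)\le si$, the total error is at most $2/i$.

**Case 2: $m(J)-l(J)<\sqrt\epsilon$.** We have $\mu(T\cap A^*)+l(J)\le z^*+2s\epsilon$. Comparing with (B-5), some $a\in J$ that belonged to $E$ at the end of Phase 2 has $\mu_a-l_a\ge1/(4si)$.

By Lemma B.5 for cycle $i-1$, the set $E$ was initialized to $A^*$. So $a$ lies in a member of $\mathcal E$, and $x_a(y^+)\ge1/i$. Since $m_a-l_a<\sqrt\epsilon$, Lemma B.1(a) gives

$$x_a(y^+)K(F_a,m_a)\ge\frac1i\Big(\frac{i^3}{8s}-\ln2\Big)\ge2.\qquad\square$$

Let $\Lambda=L$ if $C$ is complete, and $\Lambda=\Delta_{\max}M$ otherwise.

**Lemma B.7.** *Under the hypotheses of Lemma B.6, both runs list $i$ candidates, and $\Delta(y^i)-\Lambda\lesssim1/i$.*

*Proof.* **Step 1 (value of the master problem).** By (B-6), every challenge is an alternative. Let $y^\circ$ be a feasible plan of mass at most $i/2$. By (2) and Lemma B.1(c), the left side of any cut at $x(y^\circ)$ is at least $1-i^{-2}$. Hence $y=(1+6/i)y^\circ$, with $x=x(y)$, is always feasible in (6). Its quadratic term is at most $i^{-4}si^2\le1/i$.

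In the second run, (B-7) gives $w_S\le\Delta_S+i^{-6}$. Choosing $y^\circ$ to attain $M$ or $L$, we find that the value of (6) never exceeds

$$(1+6/i)M+1/i\ \text{ in the first run},\qquad(1+6/i)L+2/i\ \text{ in the second}.\tag{B-8}$$

Both bounds are less than $i/2$.

**Step 2 (number of cuts).** Within a run the feasible set shrinks. Prices never decrease, because measuring a new element raises $\nu_a$ from $l_a$ and leaves the other records unchanged. By first-order optimality, if $x$ and $x'$ are consecutive master vectors, the value rises by at least $i^{-4}\|x'-x\|_2^2$.

A new cut is violated by $x$ by more than $1/i$. By Lemma B.1(c), its coefficient vector has squared norm at most $si^8\le i^9$. Thus $\|x'-x\|_2^2\ge i^{-11}$, and the value rises by at least $i^{-15}$. Values lie in $[0,i/2]$, so a run adds at most $i^{16}/2$ cuts. It therefore ends by listing $i$ candidates.

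**Step 3 (cost).** All solutions used by candidates have been measured. By (B-7), every candidate $y$ satisfies

$$\Delta(y^i)\le\Delta(y^+)+2i^{-5}.$$

A candidate of the first run has $|y^+|\le(1+6/i)M+(1+2k)/i$, by (B-8). This proves the claim for $\Lambda=\Delta_{\max}M$.

Now let $C$ be complete. Measuring a candidate can add an element of $C$ to $E$ at most $k$ times. So among the first $k+1$ candidates of the second run there is one, $y$, that was computed when $S\cap C\subseteq E$ for all $S$ in its support. For these solutions,

$$\Delta^C_S\le\mu^E(S)-z^*\le w_S+i^{-6}.$$

By (B-8), $\Delta^C(y^+)\le L+\xi$, where $\xi=(6L+3+2ks)/i$. The plan $y^+$ is feasible by Lemma B.6, so (3) gives $\sum_{S\not\subseteq C}y^+_S\le\xi/\gamma$. The difference $\Delta_S-\Delta_S^C$ is zero for $S\subseteq C$ and at most $s$ otherwise. Hence

$$\Delta(y^+)\le L+(1+s/\gamma)\,\xi.\qquad\square$$

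### B.3 Proof of Theorem 4.3

Put $i_1=(i_0+1)^2$. For $i\ge i_1$ define

$$\mathcal H_i=\bigcap_{j=\lceil\sqrt i\rceil-1}^{i}\mathcal G_j.$$

By Lemma B.4, $\mathbb P(\mathcal H_i^c)\lesssim i^{42}e^{-2\sqrt i}$.

**Step 1 (exploitation-based regret).** We show that on $\mathcal H_i$ there is no mistake in Phase 1 of cycle $i+1$. Suppose that a suboptimal $T$ has $U(T)\le z^*$ at some instance of that phase. Take $m$ admitted in (4) with $m(T)\le z^*+\epsilon_i$.

By Lemma B.5, each element of $A^*$ has at least $\epsilon_i^{-3}$ observations. So (B-2) and (B-4) give $m_a\ge\mu_a-\epsilon_i$ on $T\cap A^*$. Put $m'_a=m_a+\epsilon_i$ on $J=T\setminus A^*$. Then

$$\mu(T\cap A^*)+m'(J)\le z^*+(s+1)\epsilon_i\le z^*+2s\epsilon_j\qquad(j\le i).$$

Define

$$V=\sum_{j=\lceil\sqrt i\rceil}^i\tau_j=(i+1)^{40}-\lceil\sqrt i\rceil^{40},\qquad\bar x=\sum_{j=\lceil\sqrt i\rceil}^i\tau_j\,x(y^j).$$

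Phase 4 ensures $n_a\ge\bar x_a$. Also $\bar x(J)\le s(i+1)V\le i^2V$. Lemma B.6, applied to each of these cycles, gives

$$\sum_{a\in J}\bar x_aK(F_a,m'_a)\ge(1+2/i)V.$$

By Lemma B.1(c), elements with $n_a<i^{18}$ contribute at most $si^{22}\le i^{23}$ to this sum. For the other elements, $d(\hat F_a,F_a)\le i^{-8}$ and $\ln(1+n_a)/n_a\le i^{-9}$. Monotonicity of $K$ and Lemma B.1(c) then give

$$\big(n_aK(\hat F_a,m_a)-\ln(1+n_a)\big)^+\ge\bar x_a\big(K(F_a,m'_a)-3i^{-4}\big).$$

The sum in (4) is therefore at least

$$(1+2/i-3/i^2)V-i^{23}\ \ge\ (i+1)^{40}+i^{39}\ >\ \beta_{i+1}.$$

This contradicts the choice of $m$.

**Step 2 (early cycles and rare events).** By Lemma B.3, the exceptional instances and the mistakes in cycles $i\le i_1$ contribute $\lesssim1$ to the regret.

Group the remaining mistakes into Phases 2–4 of a cycle $i\ge i_1$ together with Phase 1 of cycle $i+1$. Those that occur outside $\mathcal H_i$ contribute

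$$\lesssim\sum_{i\ge i_1}i^{40}\,\mathbb P(\mathcal H_i^c)\lesssim1.$$

By Step 1, it remains to count Phases 2–4 of cycle $i$ on $\mathcal H_i$.

**Step 3 (exploration-based regret).** On $\mathcal H_i$, the mistakes of Phases 2 and 3 and the rounding in Phase 4 cost $\lesssim i^{35}$. The rest of Phase 4 costs $\tau_i\Delta(y^i)$. By Lemma B.7, this exceeds $\tau_i\Lambda$ by $\lesssim i^{38}$.

The first $N$ instances lie within the first $I=\lceil(\ln N)^{1/40}\rceil$ cycles. Since $\sum_{i\le I}\tau_i\le(I+1)^{40}$, we obtain

$$R(F,N)-\Lambda(I+1)^{40}\lesssim I^{39}.$$

For $N\ge3$, both $(I+1)^{40}-\ln N$ and $I^{39}$ are at most an absolute constant times $(\ln N)^{39/40}$. As $\Lambda\lesssim1$ and $L\le\Delta_{\max}M$, this proves (i) and (ii). Counting decisions instead of gaps, with the mass bound from Step 3 of Lemma B.7, proves Remark 4.4.

**Step 4 (bounded regret).** Let $C=A^*$ and suppose $\mathcal H_i$ holds. Phase 2 starts with $E=C$, so by Lemma B.5 it selects only optimal solutions. There are no alternatives, hence no challenges, and (6) has value zero. Every suboptimal solution has a positive price in both runs, by (B-7), so candidates use only optimal solutions. Phases 2–4 thus incur no regret, and Step 2 gives (iii).

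Finally, apply (ii) with $C=A$. It shows that the policy is consistent and that $\limsup_N R(F,N)/\ln N\le L$ for every $F$. Proposition 3.1 gives the matching lower bound. □
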